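\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\iE}{\one_{\mathcal E}}
\newcommand{\iO}{\one_{\mathcal O}}
\newcommand{\iD}{\one_{\mathcal D}}
\newcommand{\ba}{\bar\alpha}

\begin{document}

\title{The fair PageRank damping factor\\ in a Web that responds to the ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Litvak and Pham proposed to choose the PageRank damping factor so that the core of the Web Graph gets a fair share of the PageRank mass. On measured graphs, their criterion based on the normalized PageRank vector gives values just above $1/2$. The Web, however, is itself shaped by the ranking. We ask what happens if this criterion is applied again after every new page, while new pages draw their links from the resulting PageRank. Out-degrees are i.i.d., and the initial graph is any finite graph with a dead end and a link to a dangling page. If new pages are dangling with probability $\delta\in(0,1)$, then the damping factor at $n$ pages is almost surely $1/2+n^{-\delta^2+o(1)}$. If $\delta=0$ and the mean out-degree is $d>1$, then it converges almost surely to a random limit in $(1/2,d/(d+1))$, and every open subinterval has positive probability. A small $\delta$ is a singular perturbation of the latter case. We find the differential equation that carries the damping factor from the random limit to $1/2$ on the time scale $\delta\log n$.
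\end{abstract}

\section{Introduction}

A search engine ranks pages by their links, and authors link to the pages that the search engine shows them. A rule that sets a parameter of the ranking from the Web Graph therefore changes its own future input. We study this feedback for the damping factor of PageRank \cite{PB}.

Take a directed graph on $n$ pages, with loops and multiple links allowed. Let $A_{ij}$ be the fraction of the links of page $i$ that point to $j$. Pages without outgoing links are called dangling. They form a set $\mathcal D$, and their rows in $A$ are zero. With $u$ the uniform probability row vector, PageRank with damping factor $c\in(0,1)$ is
\begin{equation}\label{PR}
\pi(c)=(1-c)u[I-cP]^{-1},\qquad P=A+\iD u .
\end{equation}
The pages from which $\mathcal D$ can be reached, including $\mathcal D$ itself, form one communicating class $\mathcal E$ of $P$. This is the Extended Strongly Connected Component (ESCC) of \cite{ALP}. Its complement $\mathcal O$ is the Pure OUT component, which contains the dead ends. Let $\alpha=|\mathcal E|/n$, and let $T$ and $\pi_T$ be the parts of $P$ and $\pi$ indexed by $\mathcal E$.

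As $c\to1$, the dead ends collect all the PageRank \cite{BSV}. Avrachenkov, Litvak and Pham \cite{ALP,ALP2} therefore suggested choosing $c$ from the fairness condition
\begin{equation}\label{fair0}
\|\pi_T(c)\|_1=\alpha\,vT\one ,
\end{equation}
where $v$ is a distribution on ESCC. Of their three choices of $v$, the one that singles out $1/2$ is $v=\pi_T(c)/\|\pi_T(c)\|_1$. We use this choice throughout and call the solution $c^*$ the \emph{fair damping factor}. For the two crawls in \cite{ALP} it lies between $0.500$ and $0.507$.

In \cite{ALP,ALP2} the graph is fixed. Graphs that grow by linking according to PageRank were introduced by Pandurangan, Raghavan and Upfal \cite{PRU}. Chebolu and Melsted \cite{CM} found a phase transition at $c=1/2$ for the expected degree and PageRank of the oldest page. For trees, Banerjee, Bhamidi and Huang \cite{BBH} proved that the root attracts a positive fraction of all links exactly when $c>1/2$. Diameters are studied in \cite{MW}, and pages with attributes in \cite{Deka}. In all these works $c$ is a constant chosen in advance.

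We ask whether a search engine that keeps using the fair damping factor ends up at $1/2$. To our knowledge this has not been considered. The answer is not obvious: $c^*$ always exceeds $1/2$, which is the range where \cite{BBH} suggests that dead ends will thrive, and heavier dead ends push $c^*$ further from $1/2$. It turns out that the dangling pages decide the outcome.

Our contributions are the following. Section~\ref{sec:model} defines the model. It has i.i.d.\ out-degrees, a probability $\delta$ for a new page to be dangling, and an initial graph with a dead end and a link to a dangling page. In Section~\ref{sec:flows} we show that (\ref{fair0}) hides a conservation law, broken only by the flow through dangling pages. In Section~\ref{sec:half} we prove that for $0<\delta<1$ the damping factor tends to $1/2$, with exact exponent $\delta^2$. In Section~\ref{sec:random} we prove that for $\delta=0$ and out-degrees not all equal to one, it tends to a random limit strictly above $1/2$, and we find the limiting mass of ESCC. Section~\ref{sec:sp} joins the two regimes as $\delta\to0$, and Section~\ref{sec:concl} concludes. The general method, martingales combined with a Lyapunov function, is standard for reinforced processes \cite{Pem}. The proofs need only basic martingale theory.

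\section{The growing Web Graph}\label{sec:model}

We first recall from \cite{ALP} how (\ref{fair0}) is solved when $\mathcal D$ and $\mathcal O$ are nonempty. Put $x=\|\pi_T(c)\|_1$. Since $x=(1-c)\alpha+c\pi_TT\one$, condition (\ref{fair0}) reads $(x-\alpha)(cx-(1-c)\alpha)=0$. Dangling pages send mass to $\mathcal O$, so $x<\alpha$. With $u_T$ uniform on $\mathcal E$, the condition becomes
\begin{equation}\label{fair1}
\frac{c\,\|\pi_T(c)\|_1}{(1-c)\alpha}=\sum_{k\ge0}c^{k+1}u_TT^k\one=1 .
\end{equation}
The series increases with $c$, is below $1$ at $c=1/2$ and is above $1$ at $c=1$. So $c^*$ is unique and lies in $(1/2,1)$.

The process starts from a fixed graph $G_{n_0}$ on $n_0$ pages, the seed. \emph{We always assume that the seed has a nonempty Pure OUT and at least one link to a dangling page.} Let $D$ be a random variable with values in $\{0,1,2,\dots\}$, and put
\[
\delta=\Prob(D=0)<1,\qquad s=1-\delta .
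\]
No moment of $D$ is assumed finite. Given $G_n$, let $c_n$ be its fair damping factor. Page $n+1$ draws its out-degree as an independent copy of $D$. It then draws the targets of its links independently from the PageRank $\pi(c_n)$ of $G_n$. This gives $G_{n+1}$.

Old pages keep their links, so no page moves between $\mathcal E$ and $\mathcal O$. A new page joins $\mathcal E$ exactly when it is dangling or links to $\mathcal E$.

Unless stated otherwise, quantities refer to $G_n$ with $c=c_n$, and we often drop the index $n$. Sums and products over $m<n$ start at $m=n_0$. We write
\[
p=\frac{1-c}{c}\in(0,1),\qquad \eps=\frac1p-1\ge 1-p ,
\]
so that the fairness condition is simply $x=\pi\iE=\alpha p$.

\section{Probability flows and a conservation law}\label{sec:flows}

For every $c\in(0,1)$, formula (\ref{PR}) gives $\pi=c\pi A+(1-c)\kappa u$ with $\kappa=1+\pi\iD/p$. Hence
\begin{equation}\label{series}
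\pi=(1-c)\kappa\sum_{j\ge0}c^juA^j ,
\end{equation}
and for every column vector $w$,
\begin{equation}\label{balance}
\pi w=\kappa\,uw-p^{-1}\pi(I-A)w .
\end{equation}
At the fair damping factor $\pi\iD\le x\le p$, so $1\le\kappa\le2$.

Call $w$ a \emph{page function} if $w(i)$ is determined when page $i$ appears and never changes. If $w$ is a page function, so is $Aw$. Write $\hat w=\E[w(n+1)\mid G_n]$. The linking rule says that
\begin{equation}\label{hat}
\widehat{Aw}=s\,\pi w .
\end{equation}
We need three page functions and their averages:
\[
h=\lim_{k\to\infty}A^k\iO,\quad \sigma=\sum_{k\ge1}A^k\iE,\quad \nu=\sum_{k\ge1}kA^k\iE,
\qquad \eta=uh,\quad S=u\sigma,\quad N=u\nu .
\]
Consider a surfer who starts at a uniform page, follows real links only, and stops at a dangling page. Then $\eta$ is the probability that the surfer ends up in Pure OUT, and $S$ is the mean number of clicks that land in ESCC. Both are positive by the assumption on the seed.

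\begin{lemma}\label{lm:drift}
At the fair damping factor,
\[
\hat h=s\kappa\eta,\qquad \hat\sigma=s\kappa S+s(\kappa-1)\alpha,\qquad \hat\nu\le s\kappa N+s(\alpha-\eps S).
\]
\end{lemma}
{\bf Proof.} We have $h=Ah$, $\sigma=A(\iE+\sigma)$ and $\nu=A(\iE+\sigma+\nu)$. By (\ref{balance}) and $x=\alpha p$,
\begin{align*}
\pi h&=\kappa\eta,\\
\pi(\iE+\sigma)&=\kappa(\alpha+S)-\alpha\ \ge S,\\
\pi(\iE+\sigma+\nu)&=\kappa(\alpha+S+N)-(1+\eps)\pi(\iE+\sigma)=\kappa N+\alpha-\eps\,\pi(\iE+\sigma).
\end{align*}
Now apply (\ref{hat}). \qed

If $s=1$ and $\kappa$ is replaced by $1$, then $\hat\sigma=S$. Thus, apart from the effect of dangling pages, \emph{the fair damping factor makes $S_n$ a martingale}.

To measure that effect, put $\mu_m=s(\kappa_m-1)/m\ge0$. Lemma~\ref{lm:growth} in the Appendix, applied to $h$ and $\sigma$, gives
\begin{align}
\log\eta_n&=\sum_{m<n}\mu_m-\delta\log n+L_n,\label{eta}\\
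\log S_n&=\log\eta_n+\sum_{m<n}\frac{\alpha_m}{S_m}\,\mu_m+L_n',\label{S}
\end{align}
where $L_n$ and $L_n'$ converge almost surely to finite limits.

The third relation of Lemma~\ref{lm:drift} will be used as follows. Let $\Pi_n=\prod_{m<n}(m+s\kappa_m)/(m+1)$. Then $\Pi_{n+1}$ is determined by $G_n$, and
\begin{equation}\label{Pi}
\log\Pi_n=\sum_{m<n}\mu_m-\delta\log n+O(1)=\log\eta_n-L_n+O(1),
\end{equation}
where $O(1)$ is bounded by a constant depending only on $n_0$. Since $(n+1)N_{n+1}=nN_n+\nu(n+1)$, optional stopping gives, for every stopping time $\tau$,
\begin{equation}\label{N}
\E\frac{N_{n\wedge\tau}}{\Pi_{n\wedge\tau}}+s\,\E\sum_{m<n\wedge\tau}\frac{\eps_mS_m-\alpha_m}{(m+1)\Pi_{m+1}}\le N_{n_0}.
\end{equation}
In particular, if $\lambda\in(0,1)$ and $\Pi_{m+1}\in[\lambda,1/\lambda]$ for all $m<\tau$, then
\begin{equation}\label{Nbound}
\E N_{n\wedge\tau}+s\,\E\sum_{m<n\wedge\tau}\frac{\eps_mS_m}{m}\le C\log n ,
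\end{equation}
where $C$ depends only on $\lambda$ and the seed.

\section{Why the damping factor tends to 1/2}\label{sec:half}

We begin with the case where dangling pages keep appearing.

\begin{proposition}\label{prop:half}
Let $0<\delta<1$. Then, almost surely,
\[
c_n=\frac12+n^{-\delta^2+o(1)},
\]
and the PageRank mass of Pure OUT in $G_n$, computed with $c_n$, is $n^{-\delta^2+o(1)}$.
\end{proposition}
{\bf Proof.} Constants in this proof may depend on $\delta$.

\emph{Step 1: comparison with the mass of Pure OUT.} By the law of large numbers $u\iD\to\delta$. So for all large $n$ we have $\alpha\ge\delta/2$ and $\kappa-1\ge c\,u\iD\ge\delta/4$. Fairness gives $\alpha(1-p)=\pi\iO-u\iO$. Since $A\iO\ge\iO$, formula (\ref{balance}) gives $u\iO\le\pi\iO/\kappa$. Also $\pi\iO\le\pi h\le2\eta$. Therefore, for all large $n$,
\begin{equation}\label{compare}
\frac\delta8\,\pi\iO\le1-p\le\frac2\delta\,\pi\iO\le\frac4\delta\,\eta .
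\end{equation}
As $1-p=(2c-1)/c$, it suffices to prove the claim about $\pi\iO$.

\emph{Step 2: a test function.} Let $g=\sum_{k\ge0}(1+\delta)^{-k}A^k\one$. Then $1\le g\le1+1/\delta$ and $Ag=(1+\delta)(g-\one)$. From (\ref{hat}) and (\ref{balance}),
\[
(1+\delta)\hat g=1+\delta+s\,\pi g,\qquad p(\kappa\,ug-\pi g)=1+\delta-\delta\,\pi g .
\]
Hence $\kappa\,ug=(1+\delta)\hat g+O(1-p)$, that is,
\[
s\kappa-1=-\delta^2+(1-\delta^2)\Big(\frac{\hat g}{ug}-1\Big)+O(1-p).
\]
Divide by the time index and sum. Since $\log ug$ is bounded, Lemma~\ref{lm:growth} shows that the middle term has almost surely bounded partial sums. By (\ref{eta}) there is a finite random $K$ such that, for all $n'\ge n$,
\begin{equation}\label{decay}
\Big|\log\frac{\eta_{n'}}{\eta_n}+\delta^2\log\frac{n'}{n}\Big|\le K+C\sum_{m=n}^{n'-1}\frac{1-p_m}{m}.
\end{equation}

\emph{Step 3: $\inf_n\eta_n=0$.} The series in (\ref{S}) diverges. Indeed, if it converged, then $S_n$ would be bounded, and by Step 1 its terms would eventually exceed a positive multiple of $1/m$. Hence $S_n/\eta_n\to\infty$.

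Consider the event $\inf_n\eta_n>0$. On it $S_n\to\infty$, and by (\ref{Pi}) the sequence $\Pi_n$ stays in $[1/j,j]$ for some integer $j\ge2$. For each $j$, apply (\ref{Nbound}) with $\tau=\inf\{m:\Pi_{m+1}\notin[1/j,j]\}$, and then Fatou's lemma. Almost surely on our event,
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{m<n}\frac{\eps_mS_m}{m}<\infty,
\qquad\text{and so}\qquad
\liminf_{n\to\infty}\frac1{\log n}\sum_{m<n}\frac{1-p_m}{m}=0 .
\]
Then (\ref{decay}) gives $\inf_n\eta_n=0$. So the event has probability zero.

\emph{Step 4: the upper bound.} By Step 3 we can choose $n$ such that (\ref{compare}) holds from $n$ on and $4Ce^K\eta_n/\delta\le\delta^2/4$. If $\eta_m\le e^K\eta_n$ for $n\le m<n'$, then the last term of (\ref{decay}) is at most $(\delta^2/2)\log(n'/n)$, and so
\[
\eta_{n'}\le e^K\eta_n\,(n/n')^{\delta^2/2}.
\]
By induction this holds for all $n'\ge n$. Thus $\sum_m(1-p_m)/m<\infty$. Now (\ref{decay}) shows that $n^{\delta^2}\eta_n$ is bounded away from zero and infinity. In particular $\pi\iO=O(n^{-\delta^2})$.

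\emph{Step 5: the lower bound.} Fix $k\ge2$ and let $w=k^{-1}\sum_{j=0}^{k-1}A^j\iO$. The numbers $o_j=uA^j\iO$ are nondecreasing in $j$. Since $c>1/2$, formula (\ref{series}) gives
\[
\pi A^j\iO\ge\kappa\sum_{i\ge0}2^{-i-1}o_{(j+i)\wedge(k-1)} .
\]
Sum this over $0\le j\le k-2$. The coefficient of $\kappa o_l$ is $1-2^{-l-1}$ for $l\le k-2$, and $1-2^{-k+1}$ for $l=k-1$. These coefficients are nondecreasing and add up to $k-1$. By (\ref{hat}) and Chebyshev's sum inequality,
\[
\hat w\ge\frac sk\sum_{j=0}^{k-2}\pi A^j\iO\ge\Big(1-\frac1k\Big)s\kappa\,uw\ge\Big(s\kappa-\frac2k\Big)uw .
\]
Lemma~\ref{lm:growth} for $w$ and $h$ now shows that $n^{2/k}\,uw/\eta$ is bounded away from zero. Finally, (\ref{series}) gives $\pi\iO\ge c^{k-1}o_{k-1}\ge2^{-k}uw$. Since $k$ is arbitrary, the proof is complete. \qed

So the value $1/2$ recommended in \cite{ALP} is the exact limit. The seed is forgotten, and the exponent depends on the out-degrees only through $\delta$. The convergence is slow, however: if a quarter of the pages are dangling, the exponent is $1/16$.

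\section{PageRank mass of ESCC without new dangling pages}\label{sec:random}

From now on we assume $\Prob(D\ge2)>0$. Put
\[
\phi(z)=1-\E[(1-z)^D\mid D\ge1],\qquad d=\E[D\mid D\ge1]\in(1,\infty].
\]
A new page that is not dangling joins ESCC with probability $y=\phi(x)$. The function $\phi$ is a strictly concave increasing bijection of $[0,1]$. Hence $\psi(z)=\phi^{-1}(z)/z$ increases strictly and continuously from $1/d$ to $1$. For each $S>0$ the equations
\begin{equation}\label{equil}
q=\psi(\ba),\qquad S=\frac{\ba q}{1-q}
\end{equation}
have a unique solution. The maps $\ba(S)$ and $q(S)$ are increasing homeomorphisms of $(0,\infty)$ onto $(0,1)$ and $(1/d,1)$, respectively. For $d=\infty$ we read $d/(d+1)$ as $1$.

\begin{proposition}\label{prop:random}
Let $\delta=0$ and $\Prob(D\ge2)>0$.
\begin{itemize}
\item[(i)] Almost surely $S_n\to S_\infty\in(0,\infty)$ and, with $\ba=\ba(S_\infty)$ and $q=q(S_\infty)$,
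\[
c_n\to c_\infty=\frac1{1+q}\in\Big(\frac12,\frac d{d+1}\Big),\qquad \alpha_n\to\ba .
\]
For every fixed $c\in(0,1)$, the mass $\|\pi_T(c)\|_1$ in $G_n$ tends to $\ba(1-c)/(1-cq)$.
\item[(ii)] The limit $c_\infty$ falls in each nonempty open subinterval of $(1/2,d/(d+1))$ with positive probability.
\end{itemize}
\end{proposition}

The convergence of $S_n$ will follow quickly from (\ref{S}). The main work is to show that this one number determines the whole mass curve. We do this in three lemmas. They are also needed in Section~\ref{sec:sp}, so we prove them for all $\delta\in[0,1/2]$.

Let $a_k=uA^k\iE$, so that $\alpha=a_0\ge a_1\ge\cdots$ and $S=\sum_{k\ge1}a_k$. Let $\rho_k=a_{k+1}/a_k$, with $0/0=0$ here and below. Our Lyapunov function and its rate of decrease are
\begin{align*}
V&=H+W(\alpha),\qquad H=\sum_{k\ge0}a_k\rho_k^2\le S,\qquad W(\alpha)=\int_0^\alpha\psi(z)^2\,dz,\\
\Delta&=\sum_{k\ge0}c^{k+1}a_k(\rho_k-p)^2+\frac{y-\alpha}{\alpha}\big(y\psi(y)^2-\alpha\psi(\alpha)^2\big).
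\end{align*}
Both terms of $\Delta$ are nonnegative. Fix $\lambda\in(0,1)$, and let $\tau$ be the first $n$ at which $S_n$ or $\Pi_{n+1}$ lies outside $[\lambda,1/\lambda]$. Constants $C$ may now depend on $\lambda$, $\phi$ and the seed, but not on $\delta$ or $n$.

\begin{lemma}\label{lm:lyap}
For $n<\tau$,
\[
V_{n+1}-V_n\le\frac{-\Delta_n+C(\kappa_n-1)+\delta}{n+1}+r_n ,
\]
where $\E\sup_{n}\big|\sum_{n_1\le m<n\wedge\tau}r_m\big|$ is bounded and tends to zero as $n_1\to\infty$, uniformly in $\delta$.
\end{lemma}
{\bf Proof.} Let $\xi_k=(A^k\iE)(n+1)$, so that $1\ge\xi_0\ge\xi_1\ge\cdots$. The new page changes $na_k$ to $na_k+\xi_k$. Expanding the squares gives $(n+1)H_{n+1}-nH_n=Z+e_n$, where
\[
Z=\sum_{k\ge0}(2\rho_k\xi_{k+1}-\rho_k^2\xi_k),\qquad e_n=\sum_{k\ge0}\frac{(\xi_{k+1}-\rho_k\xi_k)^2}{na_k+\xi_k}.
\]
Let $e_n'$ be the error in the linearization of $W$ at $\alpha_n$. Then
\begin{equation}\label{dV}
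V_{n+1}-V_n=\frac{Z-H+\psi(\alpha)^2(\xi_0-\alpha)}{n+1}+\frac{e_n}{n+1}+e_n' .
\end{equation}

\emph{The drift.} Put $x_k=\pi A^k\iE=(1-c)\kappa\sum_jc^ja_{k+j}$, so that $x_0=x$. Given $G_n$, the mean of $\xi_0$ is $\delta+sy$ and the mean of $\xi_{k+1}$ is $sx_k$. Maximizing each term over $\rho_k$, and then applying the Cauchy--Schwarz inequality to $x_{k+1}=(1-c)\kappa\sum_jc^ja_{k+j}\rho_{k+j}$, we get
\[
\E[Z\mid G_n]\le\frac{x^2}{y}+\sum_{k\ge0}\frac{x_{k+1}^2}{x_k}\le\frac{x^2}{y}+\kappa\sum_{k\ge0}(1-c^{k+1})a_k\rho_k^2 .
\]
Fairness says that $\kappa\sum_kc^{k+1}a_k=\alpha$. It follows that $\kappa\sum_kc^{k+1}a_k\rho_k=\alpha(p+1-\kappa)$, and therefore
\[
\kappa\sum_kc^{k+1}a_k\rho_k^2=\kappa\sum_kc^{k+1}a_k(\rho_k-p)^2+\frac{x^2}{\alpha}-2\alpha p(\kappa-1).
\]
Moreover $x^2/y=y\psi(y)^2$, so
\[
\frac{x^2}{y}-\frac{x^2}{\alpha}+\psi(\alpha)^2(y-\alpha)=-\frac{y-\alpha}{\alpha}\big(y\psi(y)^2-\alpha\psi(\alpha)^2\big).
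\]
Hence the first numerator in (\ref{dV}) has conditional mean at most $-\Delta+(\kappa-1)(H+2)+\delta$.

\emph{The errors.} Let $r_n$ consist of the centred first fraction in (\ref{dV}) and the last two terms. We bound the three parts in turn.

First, $|Z+\psi(\alpha)^2\xi_0|\le2+2\sigma(n+1)$, and $\sigma(n+1)^2\le2\sum_kk\xi_k=2\nu(n+1)$. By Lemma~\ref{lm:drift} and (\ref{Nbound}), the centred fraction restricted to $\{n<\tau\}$ has variance at most $Cn^{-2}\log n$. Doob's inequality handles this part.

Next, the $k$th term of $e_n$ is at most $\xi_k/\max(1,na_k+\xi_k)$. By comparison with an integral, its sum over all times before $n$ is at most $\min(na_k,1+\log n)$, with $a_k$ taken at time $n$. Use the second bound for $k\le\sqrt n$ and the first for $k>\sqrt n$. This gives
\[
\sum_{m<n}e_m\le(\sqrt n+1)(1+\log n)+\sqrt n\,N_n .
\]
By (\ref{Nbound}), $\E\sum_{m<n\wedge\tau}e_m\le C\sqrt n\log n$.

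Finally, fix $\ell\ge2$ with $\Prob(D=\ell)>0$. Then $\phi(z')-\phi(z)\ge(z'-z)^\ell/C$ for $z<z'$, and so
\[
0\le\psi(z')-\psi(z)\le\frac{\phi^{-1}(z')-\phi^{-1}(z)}{z'}\le\frac{C(z'-z)^{1/\ell}}{z'} .
\]
Thus $|e_n'|\le Cn^{-1/\ell}|\log(\alpha_{n+1}/\alpha_n)|$. The total variation of $\log\alpha_m=\log|\mathcal E_m|-\log m$ up to time $n$ is at most $2\log n$. Summing over dyadic blocks of time now handles both $e_n/(n+1)$ and $e_n'$. \qed

With $q=q(S)$ and $\ba=\ba(S)$, put $V_*(S)=qS+W(\ba)$. From (\ref{equil}),
\begin{equation}\label{U}
V-V_*(S)=\sum_{k\ge0}a_k(\rho_k-q)^2+\int_{\ba}^{\alpha}\big(\psi(z)^2-q^2\big)\,dz ,
\end{equation}
and both terms are nonnegative. We measure the distance from equilibrium by
\[
B=V-V_*(S)+1-\eta\in[0,S+2].
\]
A small $\Delta$ does not force a small $B$: the ESCC could be tiny, or a part of $S$ could be carried by rare long paths. To exclude both possibilities we use, for a weight $\omega>0$,
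\[
J=\omega(\alpha-\eps S)-\frac{\lambda^2}{2}\Big(\frac y\alpha-1\Big),\qquad \Gamma=\Delta+\kappa-1 .
\]
The next lemma is deterministic.

\begin{lemma}\label{lm:det}
Consider any sequence of graphs that satisfy the assumption on the seed.
\begin{itemize}
\item[(i)] Suppose that $S\to S_*\in(0,\infty)$ and $B\to0$, and let $\ba=\ba(S_*)$, $q=q(S_*)$. Then $\alpha\to\ba$, $c^*\to1/(1+q)$, and $\|\pi_T(c)\|_1\to\ba(1-c)/(1-cq)$ for every $c\in(0,1)$.
\item[(ii)] Suppose that $S,\omega\in[\lambda,1/\lambda]$, $\Gamma\to0$ and $\liminf J\ge0$. Then $J\to0$ and $B\to0$.
\end{itemize}
\end{lemma}
{\bf Proof.} Let $b_k=uA^k\iD\le a_k$. The surfer of Section~\ref{sec:flows} either stops or enters Pure OUT, so $\sum_kb_k=1-\eta$. By (\ref{series}), for any damping factor $c$,
\begin{equation}\label{kappa}
1-1/\kappa=\sum_{k\ge0}c^{k+1}b_k .
\end{equation}

(i) By (\ref{U}), $\alpha\to\ba$ and $a_{k+1}-qa_k\to0$. So $a_k\to\ba q^k$ for each $k$. For fixed $c$, formula (\ref{kappa}) gives $\kappa\to1$, and (\ref{series}) gives the limit of the mass. The increasing function of $c$ in (\ref{fair1}) then converges pointwise to $c/(1-cq)$, whence $c^*\to1/(1+q)$.

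(ii) Passing to subsequences, we may assume that $S,\omega,\alpha,p$ converge to $S_*,\omega_*,\alpha_*,p_*$. Since $J\le1/\lambda+\lambda^2/2-\lambda^2\eps$, the values $\eps$ are bounded, and $p_*>0$. Let $\gamma=2\phi(1/2)\in(1,2]$. If $\alpha\le1/2$, concavity gives $y/\alpha\ge\gamma p\ge\gamma-2\eps$, and then
\[
J\le\alpha/\lambda-\lambda^2(\gamma-1)/2 .
\]
Hence $\alpha_*>0$.

Now $\Delta\to0$ gives $a_k\to\alpha_*p_*^k$ for each $k$, and $\phi(\alpha_*p_*)=\alpha_*$. Therefore
\[
J\to\omega_*\Big(\alpha_*-S_*\,\frac{1-p_*}{p_*}\Big).
\]
By Fatou's lemma, $p_*<1$ and $\alpha_*p_*/(1-p_*)\le S_*$. So the limit of $J$ is at most zero. By assumption it equals zero, and $(\alpha_*,p_*)$ solves (\ref{equil}) for $S_*$.

In particular no mass is lost in the limit, so $(a_k)$ converges in $\ell^1$. As $\rho_k\to p_*$ for each $k$, the right side of (\ref{U}) tends to zero. Finally, (\ref{kappa}) gives $b_k\le\min(a_k,2^{k+1}(\kappa-1))$, so $1-\eta=\sum_kb_k\to0$. \qed

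\begin{lemma}\label{lm:avg}
As $n\to\infty$ and $\delta\to0$ in any manner, with $\delta=0$ allowed,
\[
\frac1{\log n}\,\E\sum_{m<n\wedge\tau}\frac{B_m}{m}\to0 .
\]
\end{lemma}
{\bf Proof.} By (\ref{Pi}), $\sum_{m<n\wedge\tau}\mu_m\le C+\delta\log n$. Since $V\ge0$, summing Lemma~\ref{lm:lyap} gives the first of the bounds
\[
\E\sum_{m<n\wedge\tau}\frac{\Gamma_m}{m+1}\le C(1+\delta\log n),\qquad
\E\sum_{m<n\wedge\tau}\frac{J_m}{m+1}\ge-C .
\]
In the second, $J_m$ has weight $\omega=1/\Pi_{m+1}$. The first term of $J_m$ is covered by (\ref{N}). The second is covered by Lemma~\ref{lm:growth} for $w=\iE$, because $\hat w=\delta+sy\ge y$ and $\log\alpha\le0$.

Choose an independent index $M\in[n_0,n)$ with probabilities proportional to $1/(m+1)$. Set $\Gamma_M=J_M=B_M=0$ if $M\ge\tau$. Then $\E\Gamma_M\to0$, $\liminf\E J_M\ge0$ and $J_M\le C$. By Lemma~\ref{lm:det}(ii), the positive part of $J$ tends to zero uniformly as $\Gamma\to0$. So $\E J_M^+\to0$, and hence $\E|J_M|\to0$. By Lemma~\ref{lm:det}(ii) again, $B_M\to0$ in probability. As $B_M$ is bounded, $\E B_M\to0$. \qed

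\noindent{\bf Proof of Proposition~\ref{prop:random}.} (i) Since $\eta_n\le1$, formula (\ref{eta}) gives $\sum_m\mu_m<\infty$. So $\eta_n$ has a positive limit, and $\log\Pi_n$ is bounded. By (\ref{S}), $\inf_nS_n>0$. The series in (\ref{S}) therefore converges, and $S_n\to S_\infty\in(0,\infty)$. It follows that $\Prob(\tau=\infty)\to1$ as $\lambda\to0$.

On $\{\tau=\infty\}$, Lemma~\ref{lm:lyap} bounds the increments of $V_n\ge0$ from above by the terms of an almost surely convergent series. So $V_n$ converges, and so does $B_n$. By Lemma~\ref{lm:avg} and Fatou's lemma, the limit of $B_n$ is zero. Now apply Lemma~\ref{lm:det}(i).

(ii) We show that $S_\infty$ comes arbitrarily close to any given $S_*>0$ with positive probability. Fix $\ell\ge2$ with $\Prob(D=\ell)>0$. PageRank is positive on all pages, so every finite extension of the seed by pages of out-degree $\ell$ has positive probability.

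Take a page $o\in\mathcal O$, a dangling page $v_0$ and an integer $j>S_*$. For $1\le i\le j$, add a page $v_i$ with one link to $v_{i-1}$ and all others to $o$. For $j<i\le2j$, add a page $v_i$ with all links to $v_{i-1}$. Then $h(v_{2j})\ge1-2^{-j}$ and $\sigma(v_{2j})\ge j$. Now add many more pages. Let a proportion tending to $S_*/(1+\sigma(v_{2j}))$ of them link only to $v_{2j}$, and the rest only to $o$.

Given $\zeta>0$, a large $j$ thus yields arbitrarily large graphs $G_{n_1}$ with $|S_{n_1}-S_*|\le\zeta$ and $\eta_{n_1}\ge e^{-\zeta}$. By Lemma~\ref{lm:growth}, for large $n_1$ there is conditional probability at least $1/2$ that $L_n$ and $L_n'$ stay within $\zeta$ of their values at $n_1$. On this event (\ref{eta}) gives $\sum_{m\ge n_1}\mu_m\le2\zeta$. Then (\ref{eta}) and (\ref{S}) give $S_m\ge e^{-2\zeta}S_{n_1}$ for $m\ge n_1$, and consequently
\[
|\log(S_\infty/S_{n_1})|\le2\zeta+2\zeta\,(1+e^{2\zeta}/S_{n_1}).
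\]
Since $\zeta$ is arbitrary, the claim follows. \qed

Every value in $(1/2,d/(d+1))$ can therefore sustain itself approximately: the search engine uses it, and the Web grows into a shape for which it is fair. As in a P\'olya urn, the early history decides which value is selected. The limiting mass curve has exactly the form of the bounds in \cite[Section 4]{ALP}.

\section{Rare dangling pages as a singular perturbation}\label{sec:sp}

By Propositions~\ref{prop:half} and~\ref{prop:random}, the limits $n\to\infty$ and $\delta\to0$ do not commute. We now describe the passage between them. Fix the seed and the law of $D$ given $D\ge1$, and let $\delta$ vary. Couple each process with the process for $\delta=0$ so that they agree until the first new dangling page. Let $S_\infty$ and $c_\infty$ be the limits for $\delta=0$.

\begin{proposition}\label{prop:sp}
Assume $\Prob(D\ge2\mid D\ge1)>0$. Let $S(t)$ solve
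\begin{equation}\label{ode}
S'(t)=\ba(S(t)),\qquad S(0)=S_\infty ,
\end{equation}
and put $c(t)=1/(1+q(S(t)))$. Then, as $\delta\downarrow0$,
\[
c_{\lfloor e^{t/\delta}\rfloor}\to c(t)
\]
in probability, uniformly for $t$ in compact subsets of $(0,\infty)$. The function $c(t)$ decreases from $c_\infty$ to $1/2$, and $c(t)-1/2\sim1/(4t)$ as $t\to\infty$.
\end{proposition}
{\bf Proof.} Since $\ba$ is continuous with values in $(0,1)$, equation (\ref{ode}) has a unique solution. It is given by $F(S(t))=F(S_\infty)+t$, where $F(S)=\int_1^Sdz/\ba(z)$. Fix $t_0>0$, and put $n_1=\lfloor\delta^{-1/2}\rfloor$ and $n_2=\lfloor e^{t_0/\delta}\rfloor$.

\emph{Step 1: a priori bounds.} By Lemma~\ref{lm:growth}, $\sup_n|L_n|$ and $\sup_n|L_n'|$ are bounded in probability, uniformly in $\delta$. For $n\le n_2+1$, formulas (\ref{eta}) and (\ref{Pi}) then bound $\sum_{m<n}\mu_m$, $|\log\eta_n|$ and $|\log\Pi_n|$. Formula (\ref{S}) bounds $\log S_n$, first from below and then from above. So for small $\lambda$, the event $\tau>n_2$ has probability close to one, uniformly in $\delta$. We work on this event.

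The coupled processes agree up to time $n_1$ with probability tending to one. Hence $S_{n_1}\to S_\infty$ and $B_{n_1}\to0$ in probability. By Lemmas~\ref{lm:growth} and~\ref{lm:lyap}, the oscillations of $L_n$, $L_n'$ and $\sum_{m<n}r_m$ on $[n_1,n_2]$ tend to zero in probability.

\emph{Step 2: the graph stays near equilibrium.} Lemma~\ref{lm:avg} gives $\delta\sum_{m<n_2}B_m/m\to0$ in probability. Fix a small $\zeta>0$. Outside an event of vanishing probability, for every $n\in[n_1,n_2]$ there is then an $m\in[n_1,n]$ with
\[
B_m\le\zeta,\qquad\delta\log(n/m)\le\zeta .
\]
Indeed, either $m=n_1$ will do, or the absence of such an $m$ would make the above sum at least $\zeta^2-o(1)$.

Since $\eta_m\ge1-\zeta$, formula (\ref{eta}) gives $1-\eta_n\le C\zeta$ and $\sum_{m\le i<n}\mu_i\le C\zeta$. Then (\ref{S}) gives $|S_n-S_m|\le C\zeta$, and Lemma~\ref{lm:lyap} gives $V_n\le V_m+C\zeta$. The function $V_*$ is uniformly continuous on $[\lambda,1/\lambda]$, and $\zeta$ is arbitrary. So $\max_{n_1\le n\le n_2}B_n\to0$ in probability. By Lemma~\ref{lm:det}(i) and compactness, uniformly on $[n_1,n_2]$ and in probability,
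\begin{equation}\label{track}
\eta_n\to1,\qquad \alpha_n-\ba(S_n)\to0,\qquad c_n-\frac1{1+q(S_n)}\to0 .
\end{equation}

\emph{Step 3: the slow motion.} Insert (\ref{track}) in (\ref{eta}) and (\ref{S}). With errors that vanish in probability uniformly on $[n_1,n_2]$,
\[
\sum_{n_1\le m<n}\mu_m=\delta\log n+o(1),\qquad
\log\frac{S_n}{S_\infty}=\sum_{n_1\le m<n}\frac{\ba(S_m)}{S_m}\,\mu_m+o(1).
\]
Cut the time into blocks on which $\delta\log n$ grows by $\zeta$. On each block $S_n$ varies by at most $C\zeta$. The function $\ba(S)/S$ is positive and uniformly continuous on $[\lambda,1/\lambda]$. So $F(S_n)$ grows over a block by $\zeta(1+o(1))$, as first $\delta\to0$ and then $\zeta\to0$. Summing over the blocks gives $F(S_n)=F(S_\infty)+\delta\log n+o(1)$, uniformly on $[n_1,n_2]$. With (\ref{track}), this proves the convergence.

Finally, $S(t)$ increases to infinity, so $\ba\to1$ and $S(t)\sim t$. By (\ref{equil}), $1-q\sim1/t$, and $c(t)-1/2=(1-q)/(2+2q)\sim1/(4t)$. \qed

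For example, suppose that every page with links has two of them. Then $\ba=(2q-1)/q^2$, and (\ref{ode}) becomes
\[
q'=\frac{(2q-1)(1-q)^2}{q^2+(1-q)^2},\qquad q=\frac{1-c}{c}.
\]

\section{Conclusions}\label{sec:concl}

On a fixed graph, the fair damping factor is close to $1/2$ when ESCC loses little mass to Pure OUT. Once the links respond to the ranking, this loss is an outcome of the dynamics. In our model, any rate $\delta\in(0,1)$ of new dangling pages drives the loss to zero and the damping factor to exactly $1/2$, which supports the recommendation of \cite{ALP}. Without new dangling pages, and with mean out-degree above one, the same rule preserves the accidents of early growth forever. When dangling pages are rare, this memory lasts until $\log n$ is of order $1/\delta$.

We have treated one of the three criteria of \cite{ALP}, and the other two remain to be studied under feedback. We also do not know whether the law of $c_\infty$ has atoms. Finally, our pages never edit their links, so all cycles outside the seed pass through the artificial links of dangling pages. It would be useful to know whether the exponent $\delta^2$ persists without this simplification.

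\section*{Appendix: A Growth Lemma}

\begin{lemma}\label{lm:growth}
Let $w\ge0$ be a page function, and let $Y_n=\sum_{i\le n}w(i)$. Suppose that $Y_{n_0}>0$ and $w(n+1)\le C_0\sqrt{Y_n}$ for all $n\ge n_0$. Then
\[
\Lambda_n=\log\frac{Y_n}{n}-\sum_{m<n}\frac1m\Big(\frac{\hat w_m}{Y_m/m}-1\Big)
\]
converges almost surely to a finite limit. For $n_1\ge n_0$,
\[
\E\Big[\sup_{n\ge n_1}|\Lambda_n-\Lambda_{n_1}|\;\Big|\;G_{n_1}\Big]\le C\big(Y_{n_1}^{-1/4}+n_1^{-1}\big),
\]
where $C$ depends only on $C_0$ and $Y_{n_0}$. The assumptions hold for every bounded $w\ge0$ with $Y_{n_0}>0$. They also hold for $w=\sigma$, with $C_0$ depending only on the seed.
\end{lemma}
{\bf Proof.} The ratios $t_m=w(m+1)/Y_m\le C_0Y_m^{-1/2}$ are bounded, and hence so is $Y_{m+1}/Y_m=1+t_m$. On every trajectory, therefore,
\[
\sum_{m\ge n_1}t_m^2\le C_0\sum_{m\ge n_1}\frac{Y_{m+1}-Y_m}{Y_m^{3/2}}\le C\int_{Y_{n_1}}^\infty z^{-3/2}\,dz=2C\,Y_{n_1}^{-1/2}.
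\]
So the martingale with increments $t_m-\hat w_m/Y_m$ is bounded in $L^2$. These increments differ from those of $\Lambda_m$ by at most $t_m^2+m^{-2}$. The martingale convergence theorem and Doob's inequality give the first two claims.

The statement about bounded $w$ follows from $Y_n\ge Y_{n_0}$. For $w=\sigma$, let $M_n=\max_{i\le n}\sigma(i)$. From $\sigma=A(\iE+\sigma)$ we get $\sigma(n+1)\le M_n+1$. Thus, for each integer $j$ with $M_{n_0}\le j<M_n$, some page of $G_n$ has its value of $\sigma$ in $(j,j+1]$. This gives $Y_n\ge M_n^2/4-C$. Together with $Y_n\ge Y_{n_0}>0$, it yields $M_n+1\le C_0\sqrt{Y_n}$. \qed

\end{document}
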